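# CONVEXITY ALONG THE LONGITUDINAL CURVES DOES NOT MAKE THE REDUCED BFGS METHOD CONVERGE

Claude

*Autonomous unpublished manuscript*

**Résumé.** Le théorème de convergence de Powell ne s'étend pas à la méthode BFGS réduite lorsque le critère est convexe le long de toutes les courbes longitudinales. Sur une variété admissible de dimension trois, nous obtenons l'échec pour un ouvert de données initiales, avec recherche exacte ou avec des constantes de Wolfe assez petites (recherche de Wolfe forte ou recherche polygonale). En dimension deux, pour des données régulières, un ensemble de niveau compact et des recherches exactes, le gradient réduit tend vers zéro.

**Abstract.** In reduced secant methods for equality constrained optimization, Wolfe's conditions can be met by searching along the integral curves of a null-space basis. We ask whether Powell's convergence theorem for the BFGS method carries over when the objective is convex along all these curves. It does not. For the minimization of $\|x\|^2/2$ on a hyperplane of $\mathbb R^4$, we construct a $C^\infty$ basis with this convexity property for which the method stays away from the solution, from an open set of feasible starting points and initial matrices. This happens with exact searches. When the Wolfe constants are small enough, it also happens with every strong Wolfe search along the curves and with Gilbert's piecewise linear search. For exact searches, three is the least possible dimension: on a feasible manifold of dimension two, with smooth data and a compact level set, the same convexity forces the reduced gradient to zero.

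## 1. Introduction

Consider the problem

$$\min\{f(x): x\in\omega,\ c(x)=0\}, \tag{1.1}$$

where $f$ and $c:\omega\to\mathbb R^m$ are smooth ($C^\infty$) on an open set $\omega\subset\mathbb R^n$ and $c'(x)$ is onto. The feasible set $M$ is a manifold of dimension $d:=n-m$. Let the columns of a smooth matrix $Z(x)^-$ form a basis of the kernel of $c'(x)$, and let $g(x):=Z(x)^{-T}\nabla f(x)$ be the reduced gradient. A *longitudinal curve* with direction $h\in\mathbb R^d$ is a solution in $M$ of

$$\dot y=Z(y)^-h. \tag{1.2}$$

Gilbert (1988, 1991) used these curves to keep reduced secant matrices positive definite; see also Gilbert (1997). Given $y_k\in M$ and a positive definite matrix $G_k$, put $g_k:=g(y_k)$ and $v_k:=-G_k^{-1}g_k$. The point $y_{k+1}$ is reached by following the curve with direction $v_k$ from $y_k$ for a time $\tau_k>0$. With $\delta_k:=\tau_kv_k$ and $\gamma_k:=g_{k+1}-g_k$, the BFGS update is

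$$G_{k+1}=G_k-\frac{G_k\delta_k\delta_k^TG_k}{\delta_k^TG_k\delta_k}+\frac{\gamma_k\gamma_k^T}{\gamma_k^T\delta_k}. \tag{1.3}$$

It preserves positive definiteness under Wolfe's conditions

$$f(y_{k+1})\le f(y_k)+\alpha_1g_k^T\delta_k, \tag{1.4}$$

$$g_{k+1}^T\delta_k\ge\alpha_2\,g_k^T\delta_k, \tag{1.5}$$

where $0<\alpha_1<\alpha_2<1$. We shall consider three searches.

**(a)** The *exact search* follows the curve to a point where $g_{k+1}^T\delta_k=0$.

**(b)** A *strong Wolfe search* takes any point of the curve satisfying (1.4) and $|g_{k+1}^T\delta_k|\le\alpha_2|g_k^T\delta_k|$.

**(c)** The *polygonal search* is algorithm (2.12) of Gilbert (1988). It replaces the curve by an explicit Euler polygon, whose mesh is chosen by interpolation and extrapolation functions. Every corner satisfies the decrease condition (1.4), written for a penalty function, and the search ends at the first corner satisfying (1.5). By Theorem 2.1 of that paper, it terminates when $\omega=\mathbb R^n$ and $f$ is bounded below.

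The global convergence theorem of Gilbert (1988) assumes that the matrices and their inverses are bounded. Without constraints, convexity makes such an assumption unnecessary. Powell (1976) proved that the BFGS method with Wolfe steps minimizes any convex $C^2$ function with a bounded level set. The counterpart of his hypothesis is the following.

**Definition.** The function $f$ is *longitudinally convex* if it is convex along every longitudinal curve. Equivalently, with $Q(y):=g'(y)Z(y)^-$,

$$h^TQ(y)h\ge0\quad\text{for all }y\in M,\ h\in\mathbb R^d.$$

The question studied here is whether longitudinal convexity and compact level sets imply convergence.

Powell's proof rests on a bound $\|\gamma_k\|^2\le C\gamma_k^T\delta_k$. Since $\gamma_k$ is the average of $Q\delta_k$ along the curve, this bound holds if $Q$ is symmetric and positive semidefinite. It also holds if the symmetric part of $Q$ is uniformly positive definite. Uniform convexity of some kind is assumed in the analyses of Byrd and Nocedal (1991) for reduced Hessian methods, and of Ring and Wirth (2012) and Huang, Gallivan and Absil (2015) on Riemannian manifolds. Huang, Absil and Gallivan (2018) dispense with it by skipping updates. In general, however, $Q$ is not symmetric: its skew part is given by the derivatives of $f$ along the Lie brackets of the columns of $Z^-$.

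We show that the theorem itself fails for $d=3$ (Theorem 4.2), and that it holds for $d=2$ with exact searches (Theorem 5.2).

Failures of the BFGS method on smooth *nonconvex* functions are due to Powell (1984), Dai (2002, 2013), Mascarenhas (2004, 2014) and Diao (2026). Liu et al. (2026) give a convex counterexample for the DFP formula. From the BFGS examples we borrow the idea of long steps that become orthogonal to the gradients. There, an orbit with geometrically decreasing slopes is prescribed and a function is fitted to it. Here the curvature is smooth and nonnegative, so it vanishes to second order on the limit set, and our slopes decrease much more slowly. We therefore find a periodic orbit of the update along which the slope returns to its initial value, and we shape the basis to make this orbit attracting. The attraction lets us treat inexact and polygonal searches.

Norms are Euclidean. For $p,q\in\mathbb R^2$ we write $p\wedge q:=\det(p,q)$, and $p^\perp$ is $p$ rotated by $\pi/2$.

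## 2. The basis

In Sections 2 to 4,

$$\omega=\mathbb R^4,\qquad f(x)=\|x\|^2/2,\qquad c(x)=x_4. \tag{2.1}$$

We identify $M$ with $\mathbb R^3$ and put $r:=\|x\|$ and $s:=f-1/2$ there. The basis $Z^-$ will consist of an invertible $3\times3$ matrix $E(x_1,x_2,x_3)$ above a row of zeros, so that $g=E^Tx$ on $M$.

The construction uses two smooth functions on the circle $\mathbb R/92\mathbb Z$, to be chosen in Section 3. The first is a curve $p$ in $\mathbb R^2$ that winds once around the origin with $p\wedge p'>0$. The second is a positive function $\kappa$. Let

$$U:=\{x\in\mathbb R^3:\ |x_1|<r/2,\ 1/2<r<2\}.$$

**Lemma 2.1.** *There is a smooth invertible $E$, equal to $I$ for small and for large $r$, for which $f$ is longitudinally convex and which has the following properties on $U$.*

*(i) We have $g=(z,p(t))$, where $t:U\to\mathbb R/92\mathbb Z$ is smooth, and $g$ is the product of $x$ by a smooth positive function.*

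*(ii) Along the longitudinal curves with direction $h=(1,\sigma)$, $\sigma\in\mathbb R^2$, the slope $\varphi:=g^Th=z+\sigma^Tp(t)$ satisfies*

$$\dot t=1,\qquad \dot s=\varphi,\qquad \dot\varphi=s^2\kappa(t). \tag{2.2}$$

*Proof.* We first define $g$. Choose a smooth positive function $R_0$ on $\mathbb R^3\setminus\{0\}$, homogeneous of degree zero, such that $R_0(x)x/r$ lies on the cylinder $\{(z,p(t))\}$ when $|x_1|<3r/4$.

Let $\psi(r)\in[0,1]$ be smooth with compact support in $]0,\infty[$. Take it equal to $1$ on an interval containing $[1/4,4]$ and the range of $R_0$, nondecreasing before this interval and nonincreasing after it. Put

$$R:=(1-\psi)r+\psi R_0,\qquad g:=Rx/r.$$

The radial derivative $R_r=1-\psi+\psi'(R_0-r)$ is nonnegative. On $U':=\{|x_1|<3r/4,\ 1/4<r<4\}$, we have $R_r=0$ and (i) holds.

The map $g$ sends each sphere centered at the origin diffeomorphically onto a radial graph. Hence, for $x\ne0$, $g'(x)$ restricts to an isomorphism $T$ from the orthogonal complement of $x$ onto a plane $\Pi$ that does not contain $g(x)$. On $U'$, this plane is spanned by $(1,0,0)$ and $(0,p'(t))$.

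Let $P$ be the orthogonal projector on $\Pi$. Take a smooth function $\chi$ with values in $[0,1]$, supported in $U'$ and equal to $1$ on $U$. Define

$$N:=(1-\chi)P+\chi\begin{pmatrix}s^2\kappa(t)&-p'(t)^T\\ p'(t)&0\end{pmatrix},\qquad Eh:=\frac{g^Th}{r^2}\,x+T^{-1}Nh.$$

The two matrices combined in $N$ have range $\Pi$, kernel $\Pi^\perp$ and nonnegative quadratic forms. The kernel of $N$ is also $\Pi^\perp$: this is clear if $\chi=1$, and otherwise follows from $h^TNh\ge(1-\chi)\|Ph\|^2$. If $Eh=0$, then $h$ is orthogonal to both $g$ and $\Pi$, so $h=0$.

For small and large $r$ we have $g=x$ and $E=I$, so $E$ extends smoothly to the origin. By construction $E^Tx=g$, so $g$ is the reduced gradient. Since $g'(x)x=R_rx$,

$$Q=g'E=\frac{RR_r}{r^3}\,xx^T+N.$$

This proves longitudinal convexity. Finally, on $U$ we have $\dot g=Nh=(s^2\kappa-\sigma^Tp',\,p')$, which gives (2.2). ∎

## 3. The cycle

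### 3.1. The update in scaled variables

Suppose that $y_k,y_{k+1}\in U$ and that $v_k$ has a positive first component. Write

$$t_k:=t(y_k),\quad s_k:=s(y_k),\quad p_k:=p(t_k),\quad q_k:=p_{k+1}-p_k.$$

Define $h_k=(1,\sigma_k)$, $\ell_k$, $\eta_k$ and $\theta_k$ by

$$\delta_k=\ell_kh_k,\qquad g_k^Th_k=-\eta_k,\qquad g_{k+1}^Th_k=-\theta_k\eta_k.$$

For $G$ positive definite and $h=(1,\sigma)$, let $C(G,h)$ be the lower right $2\times2$ block of $G-Ghh^TG/(h^TGh)$. This block is positive definite. Put $\beta_k:=\eta_kC(G_k,h_k)$.

With $S:=\begin{pmatrix}1&0\\ \sigma_k&\eta_kI\end{pmatrix}$, formula (1.3) gives

$$\bar g:=\frac{S^Tg_{k+1}}{\eta_k}=\binom{-\theta_k}{p_{k+1}},$$

$$\bar G:=\frac{S^TG_{k+1}S}{\eta_k}=\begin{pmatrix}0&0\\0&\beta_k\end{pmatrix}+\frac1{(1-\theta_k)\ell_k}\binom{1-\theta_k}{q_k}\binom{1-\theta_k}{q_k}^T.$$

We have $v_{k+1}=-S\bar G^{-1}\bar g$. So, if $-\bar G^{-1}\bar g$ is a positive multiple of a vector $\bar h=(1,\bar\sigma)$, then $v_{k+1}$ has a positive first component and

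$$\sigma_{k+1}=\sigma_k+\eta_k\bar\sigma,\qquad \frac{\eta_{k+1}}{\eta_k}=-\bar g^T\bar h,\qquad \beta_{k+1}=\frac{\eta_{k+1}}{\eta_k}\,C(\bar G,\bar h). \tag{3.1}$$

Under this open condition, $\bar\sigma$, $\eta_{k+1}/\eta_k$ and $\beta_{k+1}$ are smooth functions of $(p_k,p_{k+1},\ell_k,\theta_k,\beta_k)$ alone.

We now compute them for $\theta_k=0$. If $p_k\wedge p_{k+1}\ne0$, triangular factorization in the basis $(q_k,p_{k+1})$ gives unique numbers $\lambda_k\in\mathbb R$ and $w_k,\nu_k>0$ such that

$$\beta_k=\frac{\xi_k\xi_k^T}{w_k\ell_k}+\nu_k\,p_{k+1}p_{k+1}^T,\qquad \xi_k:=q_k-\lambda_kp_{k+1}. \tag{3.2}$$

**Lemma 3.1.** *If $\theta_k=0$ and $\lambda_k>0$, then (3.1) applies and*

$$\frac{\eta_{k+1}}{\eta_k}=\frac1{\lambda_k},\qquad \beta_{k+1}=\frac{\xi_k\xi_k^T+w_kq_kq_k^T}{\lambda_kw_k\ell_k}. \tag{3.3}$$

*Suppose also that $p_{k+2}=a_kp_{k+1}+b_kq_k$ with $b_k\neq0$, and put $u_k:=a_k+b_k\lambda_k$ and $D_k:=u_k^2+w_ka_k^2$. Then*

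$$\lambda_{k+1}=1-\frac{u_k+w_ka_k}{D_k},\qquad w_{k+1}=\frac{w_k\lambda_kb_k^2\,\ell_k}{D_k\,\ell_{k+1}}. \tag{3.4}$$

*Proof.* Define $\bar\sigma$ by $\xi_k^T\bar\sigma=0$ and $q_k^T\bar\sigma=-1$. Then $p_{k+1}^T\bar\sigma=-1/\lambda_k$ and $\bar G\bar h=-(\nu_k/\lambda_k)\bar g$. The term subtracted from $\bar G$ in forming $C(\bar G,\bar h)$ is therefore $\nu_k\bar g\bar g^T$, and (3.3) follows.

Apply the two expressions (3.2) and (3.3) of $\beta_{k+1}$ to $p_{k+2}^\perp$. This gives

$$\frac{b_k\,\xi_{k+1}}{w_{k+1}\ell_{k+1}}=\frac{u_k\xi_k+w_ka_kq_k}{\lambda_kw_k\ell_k}.$$

Since $\xi_{k+1}=(1-\lambda_{k+1})p_{k+2}-p_{k+1}$, taking wedge products with $p_{k+2}$ and with $p_{k+1}$ yields (3.4). ∎

### 3.2. A periodic orbit

Put $\zeta_k:=\eta_k/s_k^2$ and call $(t_k,\zeta_k,\beta_k)$ the *state*. Freezing $s$ in the last equation of (2.2) suggests a *model map* $\Phi$ on states. It is defined by

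$$\int_{t_k}^{t_{k+1}}\kappa=\zeta_k,\qquad \ell_k=t_{k+1}-t_k,\qquad \zeta_{k+1}=\zeta_k/\lambda_k, \tag{3.5}$$

with $\beta_{k+1}$ given by (3.3). Where $p_k\wedge p_{k+1}\neq0$, we may use $(t,\zeta,\lambda,w,\nu)$ as smooth coordinates of the state. The next state does not depend on $\nu$.

Direct substitution shows that the following data, extended with period three, satisfy (3.4) and $\zeta_{k+1}=\zeta_k/\lambda_k$.

| $k$ | $t_k$ | $\ell_k$ | $p_k$ | $\zeta_k$ | $\lambda_k$ | $w_k$ | $a_k$ | $b_k$ | $u_k$ | $D_k$ |
|---|---|---|---|---|---|---|---|---|---|---|
| 0 | 0 | 5 | (2, 0) | 1 | 1/3 | 1/5 | −2 | 6 | 0 | 4/5 |
| 1 | 5 | 45 | (3, 1) | 3 | 3/2 | 1/3 | 1/2 | −2/3 | −1/2 | 1/3 |
| 2 | 50 | 42 | (0, 4) | 2 | 2 | 5/7 | 7/4 | −1/4 | 5/4 | 15/4 |

With $t_3=92$, we require for $k=0,1,2$ that

$$p(t_k)=p_k,\qquad \int_{t_k}^{t_{k+1}}\kappa=\zeta_k,\qquad \int_{t_k}^{t_{k+1}}(t-t_k)\kappa(t)\,dt>\frac{\zeta_k\ell_k}2. \tag{3.6}$$

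The table and (3.3) then define an orbit of $\Phi$ of period three. The inequality in (3.6) will serve only to verify (1.4) for exact steps.

### 3.3. Making the orbit attracting

**Lemma 3.2.** *One can choose $p$ and $\kappa$ satisfying (3.6) so that the derivative of $\Phi^3$ at this orbit has spectral radius less than one.*

*Proof.* For positive $\varepsilon_1,\varepsilon_2,\varepsilon_3$, put $A_0=A_1=\varepsilon_1$ and $A_2=\varepsilon_1+\varepsilon_2$, extended periodically, and prescribe

$$\kappa(t_k)=1/\varepsilon_3,\qquad p'(t_k)=p_k^\perp-(A_k/\varepsilon_3)\,p_k.$$

These requirements can always be met. For $p$, interpolate the logarithm of the radius and a strictly increasing polar angle. For $\kappa$, put most of the mass of each interval near its right end, and adjust the endpoint values on very short intervals.

*The linearized equations.* We use the variations

$$\hat t_k:=\kappa(t_k)\,dt_k,\qquad \hat\zeta_k:=d\zeta_k/\zeta_k,\qquad \hat\lambda_k:=d\lambda_k/\lambda_k,\qquad \hat w_k:=dw_k/w_k.$$

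By (3.5),

$$\hat t_{k+1}=\hat t_k+\zeta_k\hat\zeta_k,\qquad \hat\zeta_{k+1}=\hat\zeta_k-\hat\lambda_k. \tag{3.7}$$

Also $dt_k=\varepsilon_3\hat t_k$ and $dp_k=(\varepsilon_3p_k^\perp-A_kp_k)\hat t_k$. The linearization in these four variables thus extends continuously to $\varepsilon_3=0$, and $\nu$ contributes a zero eigenvalue. It suffices to obtain a spectral radius less than one at $\varepsilon_3=0$.

In that limit $d\ell_k=0$. With $\Delta_k:=A_k\hat t_k-A_{k+1}\hat t_{k+1}$, the relation $p_{k+2}=(a_k+b_k)p_{k+1}-b_kp_k$ gives

$$da_k=a_k\Delta_{k+1}-b_k\Delta_k,\qquad db_k=b_k(\Delta_k+\Delta_{k+1}).$$

Differentiating (3.4) at the tabulated values, we obtain

$$\begin{aligned}
\hat\lambda_1&=-\tfrac53\hat\lambda_0+\tfrac73\Delta_0-\tfrac13\Delta_1, &\hat w_1&=\hat\lambda_0-4\Delta_0,\\
\hat\lambda_2&=-\tfrac38\hat w_1-\tfrac23\Delta_1-\tfrac12\Delta_2, &\hat w_2&=-2\hat\lambda_1+\tfrac34\hat w_1+\tfrac13\Delta_1,\\
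\hat\lambda_3&=-\tfrac4{15}\hat\lambda_2+\tfrac16\hat w_2+\tfrac2{35}\Delta_2+2\Delta_3.
\end{aligned}$$

The variable $\hat w_0$ has no influence, so it contributes another zero eigenvalue. Substitution gives

$$\begin{aligned}
\hat\lambda_3&=\tfrac{281}{360}\hat\lambda_0+\Lambda_1(\Delta), &\Lambda_1(\Delta)&:=-\tfrac{151}{90}\Delta_0+\tfrac{31}{90}\Delta_1+\tfrac4{21}\Delta_2+2\Delta_3,\\
\hat\zeta_3&=\hat\zeta_0+\tfrac{25}{24}\hat\lambda_0+\Lambda_2(\Delta), &\Lambda_2(\Delta)&:=-\tfrac{23}6\Delta_0+\Delta_1+\tfrac12\Delta_2.
\end{aligned}$$

Put $\tilde\zeta:=\hat\zeta+\frac{375}{79}\hat\lambda$ and $\Lambda:=\Lambda_2+\frac{375}{79}\Lambda_1$. Then $\tilde\zeta_3=\tilde\zeta_0+\Lambda(\Delta)$. Both $\Lambda_1$ and $\Lambda_2$ are positive at each of the two vectors below, so

$$\Lambda(1,3,2,1)>0,\qquad \Lambda(0,1,-1,0)>0. \tag{3.8}$$

Let $\mathcal M(\varepsilon_1,\varepsilon_2)$ be the matrix taking $(\hat t_0,\tilde\zeta_0,\hat\lambda_0)$ to $(\hat t_3,\tilde\zeta_3,\hat\lambda_3)$. Its entries are polynomials in $\varepsilon_1,\varepsilon_2$, and

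$$\mathcal M(0,0)=\begin{pmatrix}1&6&*\\0&1&0\\0&0&281/360\end{pmatrix}.$$

We move the two unit eigenvalues into the unit disc one after the other.

*Choice of $\varepsilon_1$.* For $\varepsilon_2=0$, (3.7) gives $\Delta_k=-\varepsilon_1\zeta_k\hat\zeta_k$. The first column of $\mathcal M$ is therefore still $(1,0,0)^T$. The other two eigenvalues are

$$1-\varepsilon_1\Lambda(1,3,2,1)+O(\varepsilon_1^2)\qquad\text{and}\qquad \tfrac{281}{360}+O(\varepsilon_1).$$

By (3.8), they lie in $]0,1[$ for small $\varepsilon_1>0$. Then $1$ is a simple root of $F(x):=\det(xI-\mathcal M)$, with $F'(1)>0$.

*Choice of $\varepsilon_2$.* For $\varepsilon_1=0$ we have $\Delta=-\varepsilon_2\hat t_2\,(0,1,-1,0)$, so the $(2,1)$ entry of $I-\mathcal M$ is $\varepsilon_2\Lambda(0,1,-1,0)$. This is the only position with a nonzero cofactor in $I-\mathcal M(0,0)$. Hence, at $(0,0)$,

$$\frac{\partial F(1)}{\partial\varepsilon_2}=6\cdot\frac{79}{360}\,\Lambda(0,1,-1,0)>0.$$

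Fix $\varepsilon_1>0$ so small that this derivative is still positive at $(\varepsilon_1,0)$. By the implicit function theorem, the root $1$ decreases as $\varepsilon_2$ becomes positive. For small $\varepsilon_2>0$, all three roots lie in the open unit disc. ∎

We now fix such $p$ and $\kappa$, and the corresponding basis. In suitable norms, $\Phi$ is a contraction near each of the three periodic states. These states therefore have arbitrarily small compact neighborhoods $V_0,V_1,V_2$ with

$$\Phi(V_j)\subset\operatorname{int}V_{j+1}\qquad(\text{indices modulo }3). \tag{3.9}$$

We take them so small that $1/2<\zeta<4$, $\lambda>0$, $p_k\wedge p_{k+1}\ne0$ and the strict inequality in (3.6) hold throughout.

## 4. Nonconvergence in dimension three

We first compare an actual displacement with the model. The constants in $O(\cdot)$ depend only on the objects just fixed. For search (a), read $\alpha_2=0$ in the estimates. The variable $t$ is followed continuously along the search path.

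**Lemma 4.1.** *Let $y_k\in U$, let $v_k$ have a positive first component, and let the state belong to some $V_j$. Suppose that $0<s_k\le\varepsilon$ and $\|\sigma_k\|\le\varepsilon$. If $\varepsilon$ and $\alpha_2$ are small enough, each of the searches (a), (b), (c) gives $y_{k+1}\in U$ and*

$$\begin{aligned}
\theta_k&=O(\varepsilon+\alpha_2), &\int_{t_k}^{t_{k+1}}\kappa&=\zeta_k+O(\varepsilon+\alpha_2),\\
\ell_k&=t_{k+1}-t_k+O(\varepsilon), & s_{k+1}&=s_k+O(s_k^2).
\end{aligned} \tag{4.1}$$

*Moreover, the exact step satisfies (1.4) with $\alpha_1=1/2$.*

*Proof.* We parametrize the path using the direction $h_k$, and put $\varphi:=g^Th_k$. Initially $\varphi=-\eta_k=-\zeta_ks_k^2$.

*Searches (a) and (b).* For parameter values in $[0,92]$, and as long as the curve is in $U$, (2.2) gives $\varphi=O(s_k^2)$ and $s=s_k+O(s_k^2)$. Also $z=\varphi-\sigma_k^Tp=O(\varepsilon)$. The curve thus stays within $O(\varepsilon)$ of the circle $\{x_1=0,\ r=1\}$ and cannot leave $U$. Integration gives

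$$\varphi/s_k^2=-\zeta_k+\int_{t_k}^t\kappa+O(\varepsilon). \tag{4.2}$$

The integral of $\kappa$ over a period is $6$, while $\zeta_k<4$. By convexity, $\varphi$ is nondecreasing on the whole curve. Every accepted step therefore has $\ell_k<92$, and (4.1) follows. For the exact step, a second integration gives

$$\frac{s_k-s_{k+1}}{s_k^2}=\int_{t_k}^{t_{k+1}}(t-t_k)\kappa(t)\,dt+O(\varepsilon)>\frac{\zeta_k\ell_k}2,$$

which is (1.4) with $\alpha_1=1/2$.

*Search (c).* The polygon stays in $M$, where the penalty function differs from $f$ by a constant. Its corners are $y^0=y_k$ and

$$y^{j+1}=y^j+\mu_jX^j,\qquad X^j:=E(y^j)h_k,\qquad \mu_j>0.$$

Put $\ell^i:=\sum_{j<i}\mu_j$. We show by induction that every corner before the last satisfies

$$y^j\in U,\qquad \ell^j\le92,\qquad -2\eta_k\le\varphi(y^j)<0. \tag{4.3}$$

This holds for $j=0$. Suppose that it holds for $j\le i$ and that $y^i$ is not the last corner. Since $f$ is quadratic,

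$$f(y^{j+1})-f(y^j)=\mu_j\varphi(y^j)+\tfrac12\mu_j^2\|X^j\|^2.$$

We have $f(y^{i+1})\le f(y^0)$, and $\|X^j\|$ is bounded away from zero. Summing gives $\sum_{j\le i}\mu_j^2\le C\eta_k(92+\mu_i)$, whence

$$\sum_{j\le i}\mu_j^2=O(s_k^2). \tag{4.4}$$

Thus the decrease test alone forces a fine mesh. It follows that $\mu_j=O(\varepsilon)$ for $j\le i$, and that $s(y^j)=s_k+O(s_k^2)$ for $j\le i+1$.

At $y^j$, $j\le i$, both $z=\varphi-\sigma_k^Tp$ and its derivative $s^2\kappa-\sigma_k^Tp'$ along $X^j$ are $O(\varepsilon)$. Since $z$ is $x_1$ times a smooth positive function, the first components of $y^j$ and $X^j$ are $O(\varepsilon)$. The segment $[y^j,y^{j+1}]$ therefore lies in $U$. On it, the second derivative of $z$ in the direction $X^j$ is $O(\varepsilon)$, and so is that of $\varphi=z+\sigma_k^Tp$. Taylor's formula and (2.2) now give

$$\begin{aligned}
t(y^{j+1})-t(y^j)&=\mu_j+O(\mu_j^2),\\
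\varphi(y^{j+1})-\varphi(y^j)&=\mu_j\,s(y^j)^2\kappa(t(y^j))+O(\varepsilon\mu_j^2).
\end{aligned}$$

Summing and using (4.4), we find that $t(y^{i+1})-t_k=\ell^{i+1}+O(\varepsilon)$ and that (4.2) holds at $y^{i+1}$. The constants do not depend on $i$. In particular, $\varphi(y^{i+1})\ge-2\eta_k$.

If $y^{i+1}$ is not the last corner, then (1.5) fails there and $\varphi(y^{i+1})<0$. The integral in (4.2) is then less than $5$, so $\ell^{i+1}\le92$. This proves (4.3).

If $y^{i+1}$ is the last corner, then

$$-\alpha_2\eta_k\le\varphi(y^{i+1})\le\varphi(y^i)+O(\varepsilon s_k^2)\le O(\varepsilon s_k^2).$$

Together with (4.2) and the estimates above, this gives (4.1). ∎

**Theorem 4.2 (nonconvergence).** *For problem (2.1), there are a $C^\infty$ basis for which $f$ is longitudinally convex, and a number $\bar\alpha>0$, with the following property. Use either the exact search (a), or search (b) or (c) with $0<\alpha_1<\alpha_2\le\bar\alpha$. Then there is a nonempty open set of pairs $(y_0,G_0)$, with $y_0\in M$ and $G_0$ symmetric positive definite, from which every run satisfies*

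$$\|y_k\|\downarrow1,\qquad \inf_k\|g_k\|>0.$$

*The open set is independent of the choice of steps in (b), and of the interpolation and extrapolation functions in (c). In case (a), all steps satisfy (1.4)–(1.5) for every $\alpha_1\le1/2$ and every $\alpha_2>0$.*

*Proof.* In case (a), put $\alpha_1=1/2$. Under the hypotheses of Lemma 4.1, the data $(p_k,p_{k+1},\ell_k,\theta_k,\beta_k)$ are within $O(\varepsilon+\alpha_2)$ of those of a model step. Moreover,

$$\zeta_{k+1}=\zeta_k\,\frac{\eta_{k+1}}{\eta_k}\,\frac{s_k^2}{s_{k+1}^2},\qquad \frac{s_k}{s_{k+1}}=1+O(\varepsilon).$$

By the smoothness of (3.1), $v_{k+1}$ has a positive first component and

$$(t_{k+1},\zeta_{k+1},\beta_{k+1})=\Phi(t_k,\zeta_k,\beta_k)+O(\varepsilon+\alpha_2),\qquad \|\sigma_{k+1}-\sigma_k\|\le C\eta_k.$$

Using (3.9), fix $\varepsilon$ and $\bar\alpha<1/2$ so small that the new state lies in $V_{j+1}$, that $s_{k+1}\ge s_k/2$ and that $\ell_k\ge1$. Condition (1.4) then gives

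$$\alpha_1\eta_k\le s_k-s_{k+1}. \tag{4.5}$$

Consider the initial pairs for which $y_0\in U$, $v_0$ has a positive first component, the state is interior to $V_0$, and

$$\|\sigma_0\|<\varepsilon/2,\qquad 0<s_0<\min\{\varepsilon,\ \alpha_1\varepsilon/(2C)\}.$$

They form an open set. If the hypotheses of Lemma 4.1 hold up to index $k$, then $0<s_{k+1}<s_0$ and, by (4.5),

$$\|\sigma_{k+1}\|\le\|\sigma_0\|+Cs_0/\alpha_1<\varepsilon.$$

The hypotheses therefore hold at every iteration. By (4.5), $\sum\zeta_ks_k^2<\infty$, so $s_k\downarrow0$. Also $\|g_k\|\ge\min\|p\|>0$.

It remains to exhibit one such pair. Let $(t_0,\zeta_0,\beta_0)$ be the periodic state, take $s_0>0$ small, and put $\eta_0:=\zeta_0s_0^2$ and $g_0:=(-\eta_0,p_0)$. Let $y_0$ be the point of the ray through $g_0$ with $s(y_0)=s_0$. By Lemma 2.1(i), $g(y_0)=g_0$. Take

$$G_0:=g_0g_0^T+\begin{pmatrix}0&0\\0&\beta_0/\eta_0\end{pmatrix}.$$

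This matrix is positive definite and gives $v_0=(1/\eta_0,0,0)$. Hence $\sigma_0=0$ and the state is the prescribed one. ∎

We add four comments.

1) From a feasible point of (2.1), the transversal steps of the complete algorithm (3.7) of Gilbert (1988) vanish, and the algorithm reduces to case (c). The boundedness hypothesis on the matrices in Theorem 4.1 of that paper therefore cannot be removed, even for a longitudinally convex and strictly convex quadratic program.

2) Replacing $Z^-$ by $Z^-G_0^{-1/2}$ gives the same iterates with the identity as initial matrix. Appending coordinates that start at zero, with identity blocks in $E$ and $G_0$, gives nonconvergent runs for every $d>3$.

3) Declare the columns of $E$ orthonormal, use (1.2) as a retraction, and transport vectors by keeping their coordinates in this basis. The transport is isometric and satisfies the locking condition of Huang, Gallivan and Absil (2015). Cases (a) and (b) are then runs of their Riemannian BFGS method. So strong retraction-convexity cannot be weakened to retraction-convexity in their global convergence theorem.

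4) The argument for search (c) needs a small $\alpha_2$. We do not know whether that search can fail on a longitudinally convex problem for every $\alpha_2<1$.

## 5. Convergence in dimension two

We return to problem (1.1). If $d=1$, one exact search reaches a stationary point. For $d=2$, convexity restricts the way in which $g$ can vary along a level curve. Call a nonconstant longitudinal curve *flat* if $f$ is constant and $g\ne0$ on it.

**Lemma 5.1.** *Let $d=2$ and let $f$ be longitudinally convex. Along a flat curve with unit direction $h$, we have $g=\rho\,\mathbf n$, where $\mathbf n$ is a constant unit vector orthogonal to $h$, $\rho=\|g\|$, and $1/\rho$ is an affine function of the parameter.*

*Proof.* Since $g^Th=0$ on the curve, only the last assertion needs proof. Consider the vector fields $X:=Z^-h$ and $Y:=Z^-\mathbf n$ on $M$, and put $\varphi:=Xf$. Write $[X,Y]=aX+bY$.

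The function $X\varphi=h^TQh$ is nonnegative on $M$ and vanishes on the curve. Hence $YX\varphi=0$ there. Since $Q+Q^T$ is positive semidefinite, we also have $(Q+Q^T)h=0$ on the curve, so $Y\varphi=-XYf=-\dot\rho$.

Applying the bracket to $f$ gives $2\dot\rho=b\rho$. Applying it to $\varphi$ gives $\ddot\rho=b\dot\rho$. Thus $\rho\ddot\rho=2\dot\rho^2$, which says that $1/\rho$ is affine. ∎

The next proof combines this lemma with the two-variable conjugacy relations used by Powell (1984, 2000).

**Theorem 5.2 (global convergence).** *Let $d=2$, let the data be smooth, and let $f$ be longitudinally convex. Suppose that $\{y\in M:f(y)\le f(y_0)\}$ is compact and that the method generates an infinite sequence with exact searches. Then $g_k\to0$, and every accumulation point is a local solution of (1.1).*

*Proof.* Every stationary point $\bar y$ is a local solution. Indeed, $f\ge f(\bar y)$ on each longitudinal curve from $\bar y$, and these curves cover a neighborhood of $\bar y$ in $M$ by the inverse function theorem.

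*The limit level.* Now let $h_k:=\delta_k/\|\delta_k\|$ and $\eta_k:=-g_k^Th_k>0$. Let $\Gamma_k$ be the arc from $y_k$ to $y_{k+1}$, parametrized using the direction $h_k$. The slope $g^Th_k$ increases from $-\eta_k$ to $0$ on it. Since $Q$ is bounded on the level set, $f(y_k)-f(y_{k+1})$ is at least a positive constant times $\eta_k^2$. Hence $\eta_k\to0$.

The accumulation set of the arcs is connected. It therefore lies in one connected component $K$ of the compact set $\{y\in M:f(y)=\lim f(y_k)\}$. The stationary points form a closed subset of $K$. This subset is also open in $K$, because nearby points at the same level as a local solution are local solutions. If $g=0$ on $K$, we are done.

Suppose instead that $g$ has no zero on $K$. Then $K$ is a smooth closed curve, and $\rho:=\|g\|$ lies between two positive constants on $\Gamma_k$ for large $k$. Write $\rho_k:=\|g_k\|$.

*Consecutive directions.* With $\mathbf n_k:=g_{k+1}/\rho_{k+1}$, the pair $(h_k,\mathbf n_k)$ is orthonormal. Write $\gamma_k=\eta_kh_k+\pi_k\mathbf n_k$. The secant equation and the exact search give $\gamma_k^Th_{k+1}=0$. Since $h_{k+1}$ is a descent direction,

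$$h_{k+1}=\frac{\pi_kh_k-\eta_k\mathbf n_k}{\|\gamma_k\|},\qquad \eta_{k+1}=\frac{\rho_{k+1}}{\|\gamma_k\|}\,\eta_k. \tag{5.1}$$

For large $k$, the component $g^T\mathbf n_k$ cannot vanish on $\Gamma_k$, so it is positive there. Consequently

$$\pi_k=\rho_{k+1}-\rho_k+o(1). \tag{5.2}$$

Call $k$ a *reversal* if $\pi_k<0$. At a reversal, (5.1) gives $h_{k+1}=-h_k+O(\eta_{k+1})$. At any other large index, (5.1) and (5.2) give

$$h_{k+1}=h_k+O(\eta_{k+1}),\qquad \eta_{k+1}\ge\vartheta\eta_k, \tag{5.3}$$

with a constant $\vartheta>1$.

There are infinitely many $k$ with $\eta_{k+1}<\eta_k$, and from now on $k$ runs through these indices. When large, they are reversals and satisfy $\|\gamma_k\|>\rho_{k+1}$. Hence, by (5.2),

$$\rho_k\ge2\rho_{k+1}-o(1). \tag{5.4}$$

Let $k'$ be the first reversal after $k$. Summing the geometric progression in (5.3), we get

$$h_j=-h_k+O(\eta_{k'})\qquad\text{uniformly for }k<j\le k'. \tag{5.5}$$

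*The contradiction.* Two paths start from $y_{k+1}$: the arc $\Gamma_k$ run backwards, and the concatenation of $\Gamma_{k+1},\dots,\Gamma_{k'}$. Pass to a subsequence along which $y_{k+1}\to\bar y$, $-h_k\to h$, and the parameter lengths of the two paths tend to $L,L'\in[0,\infty]$.

By (5.5) and Gronwall's lemma, both paths converge, uniformly on bounded intervals, to initial parts of the longitudinal curve from $\bar y$ with direction $h$. This curve lies in $K$ up to the parameter value $\max(L,L')$. By (5.4), $L>0$, so this part of the curve is flat.

If $\max(L,L')=\infty$, the bounded affine function $1/\rho$ of Lemma 5.1 is constant. The curve then goes all the way around $K$, so $\rho$ is constant on $K$. This contradicts (5.4).

Both lengths are therefore finite. By (5.4), $\rho$ at least doubles on $[0,L]$. By Lemma 5.1, $1/\rho$ has a constant negative derivative on $[0,\max(L,L')]$. Thus $\mathbf n^TQh=\dot\rho$ is bounded below by a positive constant on this part of the curve.

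Since $h_{k'}\to h$ and $\mathbf n_{k'}\to\mathbf n$, the function $\mathbf n_{k'}^TQh_{k'}$ is positive on $\Gamma_{k'}$ for large $k$. Its integral over $\Gamma_{k'}$ is $\pi_{k'}$, which is negative because $k'$ is a reversal. This contradiction proves the theorem. ∎

The proof uses the exact search through (5.1). Whether Theorem 5.2 holds for all Wolfe steps is left open.
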